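# On the Power of Barycentric Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycentric algebras were introduced by Avanzini, Dal Lago and Yamada to prove strong almost sure termination of probabilistic term rewrite systems. We study which systems have one. The method is complete for linear systems, and incomplete once either left- or right-linearity is dropped. Reading concavity with respect to a preorder, we characterise the systems having an affine algebra, a concave one on an ordered convex space, or an arbitrary one. For finite systems with rational probabilities, these three properties are respectively $\Sigma^1_1$-complete, $\Pi^0_3$-complete and $\Pi^1_1$-complete. The lower bounds hold already for terminating non-probabilistic systems. The first and third also hold under the original, stricter reading of concavity.

## 1 Introduction

Interpreting terms in an ordered algebra is among the oldest ways of proving termination. The method is complete when every algebra is allowed, so the interesting questions concern restricted classes of algebras. Some restrictions turn out to have an operational meaning. For instance, a finite system is compatible with a simplification order exactly when it still terminates after all projection rules are added.

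For probabilistic term rewrite systems (PTRSs), Avanzini, Dal Lago and Yamada [2] showed that a general interpretation method is complete for *strong almost sure termination* (SAST). To make the method usable, they specialised it to *barycentric algebras*. There, every distribution over the carrier has a barycentre in the carrier, and the interpretations are concave. They prove soundness of these algebras and do not claim completeness. So what does a barycentric algebra actually prove about a system? Is it SAST of the system, or at least SAST of some effectively given extension?

In this paper, we first show that a barycentre behaves like a coin which has not been tossed yet, and which rules may copy or compare. Barycentric algebras capture finite expected cost in the presence of such coins. We give similar characterisations for two subclasses. In *convex* algebras, barycentres obey the usual laws and respect the order. In *affine* algebras, concavity holds with equality, as it does for multilinear polynomial and matrix interpretations. On linear systems all three classes are complete for SAST.

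Our main result is that, in general, the classes are far apart. For finite PTRSs with rational probabilities, the existence of an algebra is classified as follows, and every implication is strict:

$$
\underset{\Sigma^1_1\text{-complete}}{\text{affine}}\ \Longrightarrow\
\underset{\Pi^0_3\text{-complete}}{\text{convex}}\ \Longrightarrow\
\underset{\Pi^1_1\text{-complete}}{\text{barycentric}}\ \Longrightarrow\
\underset{\text{in }\Pi^0_3}{\text{SAST}}.
$$

In particular, no computable transformation reduces the existence of a barycentric algebra to SAST.

We express concavity by a preorder, whereas [2] uses the reflexive closure of the strict order. Completeness for linear systems, the counterexamples, the results on affine algebras and $\Pi^1_1$-hardness hold under both readings. The characterisation of arbitrary and convex algebras, the $\Pi^1_1$ upper bound and the classification of convex algebras use the preorder.

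## 2 Related Work

The model of probabilistic rewriting used here goes back to Bournez and Garnier [3], and [2] is the closest earlier work. Barycentric algebras were later used by Kassing and Giesl in a dependency pair framework [8]. The same authors showed that both kinds of linearity matter when innermost and full probabilistic rewriting are compared [9]. Our Example 5 resembles one of their examples. We know of no earlier characterisation of the systems having a barycentric algebra.

Adding coins is a probabilistic analogue of adding nondeterministic choice, as in the $\mathcal C_{\mathcal E}$-termination of Gramlich and Ohlebusch [6, 13]. Our lower bounds are all built on Toyama's rule $\mathsf f(\mathsf a,\mathsf b,y)\to\mathsf f(y,y,y)$ [18].

It is known that the existence of restricted interpretations can be undecidable even for terminating systems [5, 11]. Termination itself is $\Pi^0_2$-complete [4]. Two related problems are known to be $\Pi^1_1$-complete: dependency pair problems [4], and positive almost sure termination of nondeterministic programs [10]. In those results the function quantifier ranges over reductions or schedulers. In ours it comes from the algebras, and the systems themselves terminate for simple reasons. We borrow two devices. Compensating a rare event by a long run is used in [7, 10], and reading information from the bias of a coin is used in [1, 15].

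## 3 Preliminaries

**Distributions.** We write $\mathcal D(A)$ for the finitely supported distributions on a set $A$, and $\delta_x$ for the Dirac distribution. Functions, contexts and substitutions act on distributions by pushforward. For real-valued $g$ we put $\mathbb E\,g(d)=\sum_x d(x)g(x)$.

**Rewriting.** Let $\mathcal T$ be the set of terms over a countable signature and a countably infinite set of variables. A PTRS $\mathcal R$ is a set of rules $l\to d$, where $l$ is not a variable and the terms in the support of $d\in\mathcal D(\mathcal T)$ use only variables of $l$. It is a *TRS* if every $d$ is Dirac. It is *linear* if no term in a rule repeats a variable.

A PTRS is SAST if, for each start term, the expected lengths of its reductions have a finite supremum. By [2], this holds iff there is a *ranking function* $g:\mathcal T\to\mathbb R_{\ge0}$, meaning that $g(C[l\sigma])\ge1+\mathbb E\,g(C[d\sigma])$ for all rules, contexts and substitutions. A finite TRS is SAST iff it terminates. An orthogonal TRS terminates if it is innermost terminating [12].

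**Definition 1 (Barycentric Algebra).** A *barycentric algebra for* $\mathcal R$ consists of an algebra with non-empty carrier $X$, a map $E:\mathcal D(X)\to X$, a preorder $\succsim$, a strict order $\succ$ and a map $G:X\to\mathbb R_{\ge0}$, such that:

- **(B1)** every $f_X$ is monotone in each argument, for both $\succsim$ and $\succ$;
- **(B2)** $f_X(\dots,E(d),\dots)\succsim E(f_X(\dots,d,\dots))$ and $G(E(d))\ge\mathbb E\,G(d)$;
- **(B3)** $x\succsim y$ implies $G(x)\ge G(y)$, and $x\succ y$ implies $G(x)\ge G(y)+1$;
- **(B4)** $[\![l]\!]\succ E([\![d]\!])$ for every rule $l\to d$, under every assignment.

The algebra is *affine* if both conditions in (B2) are equalities. It is *convex* if $E$ satisfies the laws of a convex space (cf. [16]),
$$E(\delta_x)=x,\qquad E\Big(\sum_i p_i\delta_{E(d_i)}\Big)=E\Big(\sum_i p_id_i\Big),$$
and $x_i\succsim y_i$ for all $i$ implies $E(\sum p_i\delta_{x_i})\succsim E(\sum p_i\delta_{y_i})$. It is *tight* if $\succsim$ is the reflexive closure of $\succ$.

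Up to scaling $G$, the tight algebras are the collapsible barycentric algebras of [2] that orient $\mathcal R$. A separate preorder is needed to admit ordinary concave functions such as $x+\sqrt x$. Indeed, on $\mathbb R_{\ge0}$ with the usual barycentres and the order $x\ge y+1$, tightness forces each gap in Jensen's inequality to be $0$ or at least $1$. A continuous interpretation is then affine.

**Computability.** A *tree* is a prefix-closed set of finite sequences of natural numbers. We use two theorems of Kleene [14, Ch. 16]. First, there is a uniformly decidable sequence of trees for which having an infinite branch is $\Sigma^1_1$-complete. Second, some decidable tree has an infinite branch but no hyperarithmetical one. We also use effective quantifier elimination for the ordered field of reals [17].

## 4 Rewriting with Untossed Coins

### 4.1 Barycentric and Convex Algebras

The set $\mathcal M$ of *mixed terms* is the least set that contains the variables, is closed under the function symbols, and contains a *coin* $\langle d\rangle$ for each $d\in\mathcal D(\mathcal M)$. In a context over $\mathcal M$, the hole is never inside a coin.

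Let $\sqsupseteq$ be the least preorder on $\mathcal M$ with the following properties:

- it contains $f(\dots,\langle d\rangle,\dots)\sqsupseteq\langle f(\dots,d,\dots)\rangle$;
- it contains both directions of the two convex space laws for $E=\langle\cdot\rangle$;
- the function symbols and $\langle\cdot\rangle$ are monotone for it.

**Definition 2 (Moves).** For rules $l\to d$, substitutions $\sigma$ into $\mathcal M$ and $d'\in\mathcal D(\mathcal M)$, the *moves* are
$$
\begin{array}{lll}
\text{(R)}& C[l\sigma]\to C[\langle d\sigma\rangle] & \text{at cost }1,\\
\text{(L)}& C[f(\dots,\langle d'\rangle,\dots)]\to C[\langle f(\dots,d',\dots)\rangle] & \text{at cost }0,\\
\text{(T)}& C[\langle d'\rangle]\to C[d'] & \text{at cost }0.
\end{array}
$$
Only (T), which *tosses* a coin, has a random outcome. A *strategy* is a finite tree that chooses a move at each inner node and has its outcomes as children. Let $h(t)$ be the supremum of the expected costs of strategies from $t$. Define $h^*(t)$ likewise, also allowing moves $s\to t$ at cost $0$ whenever $s\sqsupseteq t$.

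Call $g:\mathcal M\to[0,\infty]$ a *potential* if, for each move, its value before the move is at least the cost plus its expected value afterwards. By induction on strategies, every potential is at least $h$. Since strategies can be combined, $h$ is itself a potential. The same holds for $h^*$ and the larger set of moves.

**Theorem 3.** *A PTRS has a barycentric algebra iff $h$ is finite on $\mathcal M$. It has a convex algebra iff $h^*$ is finite on $\mathcal M$.*

*Proof.* Given an algebra, fix an assignment, put $[\![\langle d\rangle]\!]=E([\![d]\!])$, and let $g(t)=G([\![t]\!])$. The potential inequality for (R) follows from (B4), (B1) and (B3). The one for (L) follows from (B2), (B1) and (B3). For (T), repeated (L) moves lead from $C[\langle d\rangle]$ to $\langle C[d]\rangle$, so
$$g(C[\langle d\rangle])\ge g(\langle C[d]\rangle)\ge\mathbb E\,g(C[d]).\tag{$*$}$$
Thus $g$ is a finite potential, which we call the *induced* one. In a convex algebra, the relation $[\![s]\!]\succsim[\![t]\!]$ has the closure properties defining $\sqsupseteq$, so $g\ge h^*$ as well.

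Conversely, let $h$ be finite. Take $X=\mathcal M$, $E=\langle\cdot\rangle$ and $G=h$. Let $s\succsim t$ if $h(C[s])\ge h(C[t])$ for all $C$, and let $s\succ t$ if $h(C[s])\ge h(C[t])+1$ for all $C$. Composition of contexts gives (B1), the moves (L) and (T) give (B2), the empty context gives (B3), and (R) gives (B4).

If $h^*$ is finite, use $h^*$ instead and take $\sqsupseteq$ for $\succsim$. Then pass to the quotient by ${\sqsupseteq}\cap{\sqsubseteq}$. This equivalence is a congruence for all operations, including $\langle\cdot\rangle$, and $h^*$ is constant on its classes. The quotient is convex by the definition of $\sqsupseteq$. ∎

An (R) move followed by a toss is a rewrite step. Hence a finite potential restricts to a ranking function, and all our algebras are sound for SAST. The converse fails for two different reasons. From now on, let $m=\langle\frac12\delta_{\mathsf a}+\frac12\delta_{\mathsf b}\rangle$.

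**Example 4 (Copying a coin).** Consider the single rule
$$\mathsf f(\mathsf a,\mathsf b,y)\to\mathsf c\big(\mathsf f(y,y,y),\mathsf f(y,y,y),\mathsf f(y,y,y),\mathsf f(y,y,y)\big).$$
It is orthogonal and contracts every innermost redex to a normal form, so it terminates. Now apply it to $\mathsf f(\mathsf a,\mathsf b,m)$ and toss the first two coins in each of the four copies of $\mathsf f(m,m,m)$. The expected number of new occurrences of $\mathsf f(\mathsf a,\mathsf b,m)$ is one. Repeating this for $n$ generations has expected cost $n$, so there is no barycentric algebra.

**Example 5 (Comparing coins).** Consider the right-linear PTRS
$$\mathsf u\to\tfrac12\delta_{\mathsf a}+\tfrac12\delta_{\mathsf b},\qquad \mathsf v\to\tfrac12\delta_{\mathsf a}+\tfrac12\delta_{\mathsf b},\qquad \mathsf{eq}(x,x)\to\mathsf{eq}(\mathsf u,\mathsf v).$$
Give weight $1$ to each occurrence of $\mathsf u$ or $\mathsf v$. Give an occurrence of $\mathsf{eq}$ weight

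- $0$ if its arguments are $(\mathsf a,\mathsf b)$ or $(\mathsf b,\mathsf a)$;
- $3$ if they are $(\mathsf u,\mathsf v)$, $(\mathsf u,\mathsf a)$, $(\mathsf u,\mathsf b)$, $(\mathsf a,\mathsf v)$ or $(\mathsf b,\mathsf v)$;
- $6$ otherwise.

The first two rules remove weight $1$ and do not increase the expected weight of the parent. The third replaces weight at least $6$ by $5$ and leaves the parent's weight unchanged. So the total weight is a ranking function. However, there is a cycle of moves of positive cost through $\mathsf{eq}(\mathsf u,\mathsf v)$, $\mathsf{eq}(m,\mathsf v)$ and $\mathsf{eq}(m,m)$. Again there is no barycentric algebra.

### 4.2 Affine Algebras

Let $\rho$ map variables to $\mathcal D(\mathcal T)$. For $t\in\mathcal T$, let $t^\rho$ be the distribution obtained by replacing each *occurrence* of a variable $x$ by an independent sample of $\rho(x)$.

**Theorem 6.** *A PTRS has an affine algebra iff some $g:\mathcal T\to\mathbb R_{\ge0}$ satisfies*
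$$\mathbb E\,g(C[l^\rho])\ \ge\ 1+\sum_r d(r)\,\mathbb E\,g(C[r^\rho])\tag{A}$$
*for all rules $l\to d$, all contexts $C$ over $\mathcal T$ and all $\rho$. In that case it has a convex affine algebra, and also a tight affine one.*

*Proof.* For the potential induced by an affine algebra, $(*)$ holds with equality. Take the move (R) with $\sigma(x)=\langle\rho(x)\rangle$, and toss all coins on both sides. This gives (A).

Conversely, let $X=\mathcal D(\mathcal T)$, with $E$ the mixture of distributions and $G(\mu)=\mathbb E\,g(\mu)$. Let $f_X(\mu_1,\dots,\mu_n)$ be the law of $f(t_1,\dots,t_n)$ for independent $t_i\sim\mu_i$. Then (B2) holds with equality. Put $\mu\succ\nu$ if $G(C[\mu])\ge G(C[\nu])+1$ for all $C$. Monotonicity follows by averaging over the other arguments, (B3) is immediate, and (B4) is (A). The algebra is convex if $\succsim$ is equality, and tight if $\succsim$ is the reflexive closure of $\succ$. ∎

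**Corollary 7.** *A linear PTRS is SAST iff it has an affine algebra.*

*Proof.* Let $g$ be a ranking function, and draw a substitution $\sigma$ with independent $\sigma(x)\sim\rho(x)$. For linear $t$, the law of $t\sigma$ is $t^\rho$. So (A) is an average of ranking inequalities. The other direction is soundness. ∎

This covers all probabilistic string rewrite systems. By Examples 4 and 5, neither half of linearity can be dropped.

## 5 The Complexity of Having an Algebra

Here is our main theorem. Its proof occupies Sections 5.1 to 5.3.

**Theorem 8.** *For finite PTRSs with rational probabilities, the existence of*

1. *an affine algebra is $\Sigma^1_1$-complete;*
2. *a convex algebra is $\Pi^0_3$-complete;*
3. *a barycentric algebra is $\Pi^1_1$-complete.*

*Hardness holds for terminating left-linear TRSs. In the third case it holds for terminating orthogonal TRSs, and also when the algebra is required to be tight.*

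### 5.1 Upper Bounds

For fixed supports of the $\rho(x)$, both sides of (A) are continuous in the probabilities. So rational $\rho$ suffice, and (A) is arithmetical in $g$. This gives the $\Sigma^1_1$ bound.

For the other two bounds, we separate a mixed term from its probabilities. A *shape* is built like a mixed term, with non-empty lists $\langle\theta_1,\dots,\theta_n\rangle$ in place of coins. An *instance* $\theta[\vec p\,]$ supplies a probability vector for each list. Every mixed term is an instance of one of the countably many shapes.

By induction on shapes, equality of two instances is a first-order condition on their probabilities, over the field of reals. A strategy, together with derivations for its uses of $\sqsupseteq$, consists of finitely many shapes, other finite discrete data, and probabilities. Once the shapes and discrete data are fixed, being a strategy from $\theta[\vec p\,]$ of expected cost greater than $B\in\mathbb N$ is again a first-order condition. Therefore each of the sets
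$$\{\vec p: h(\theta[\vec p\,])>B\},\qquad\{\vec p: h^*(\theta[\vec p\,])>B\}$$
is a computably enumerable union of semialgebraic sets, uniformly in $\theta$ and $B$.

A barycentric algebra exists iff for all $\theta$ and $\vec p$ there is a $B$ such that $\vec p$ lies outside the first set. This is $\Pi^1_1$. For convex algebras, the quantifier over reals can be removed.

**Lemma 9.** *If $h^*$ is finite on $\mathcal M$, then it is bounded on the instances of each shape.*

*Proof.* We construct $t_\theta\in\mathcal M$ and $\lambda_\theta>0$ such that every instance $t$ of $\theta$ admits a distribution $d$ with $t_\theta\sqsupseteq\langle d\rangle$ and $d(t)\ge\lambda_\theta$. This gives $h^*(t)\le h^*(t_\theta)/\lambda_\theta$.

For a variable or constant, take the term itself and $\lambda_\theta=1$. In the other cases, let $t_i$ be the instances of the immediate subshapes $\theta_i$ that make up $t$, and let $d_i$ be given by induction.

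For $\theta=f(\theta_1,\dots,\theta_n)$, take $t_\theta=f(t_{\theta_1},\dots,t_{\theta_n})\sqsupseteq f(\langle d_1\rangle,\dots,\langle d_n\rangle)$. Lifting the coins and flattening yields the product distribution, so $\lambda_\theta=\prod_i\lambda_{\theta_i}$ works.

For $\theta=\langle\theta_1,\dots,\theta_n\rangle$, take $t_\theta=\langle\frac1n\sum_i\delta_{t_{\theta_i}}\rangle$ and $\lambda=\lambda_\theta=\min_i\lambda_{\theta_i}/n$. If $t=\langle\sum p_i\delta_{t_i}\rangle$, then $\frac1n\sum d_i=\lambda\sum p_i\delta_{t_i}+(1-\lambda)d'$ for some distribution $d'$. Hence $t_\theta\sqsupseteq\langle\frac1n\sum d_i\rangle\sqsupseteq\langle\lambda\delta_t+(1-\lambda)\delta_{\langle d'\rangle}\rangle$. ∎

So a convex algebra exists iff for all $\theta$ there is a $B$ making the second set empty. Emptiness is $\Pi^0_1$ by [17], which gives the $\Pi^0_3$ bound.

### 5.2 Lower Bounds for Affine and Convex Algebras

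We encode counter machines so that each step has to pass Toyama's pattern. On ordinary terms the machine stops at once. With the coin $m$, each step succeeds with probability $\frac14$. A clock counts the steps, and a final payoff compensates for the loss.

We identify $n\in\mathbb N$ with the numeral $\mathsf s^n(\mathsf 0)$. A machine transition is described by two lists $\vec l,\vec r$ of terms, with one entry per counter. They consist of the same distinct variables, except at the counter concerned. There the entries are $(n,\mathsf s(n))$ for an increment, $(\mathsf s(n),n)$ for a decrement, and $(\mathsf 0,\mathsf 0)$ for a successful zero test. A jump concerns no counter.

Let $P$ be a total computable function such that $P(e,i)$ is either "reject" or a triple $(v,z,j)\in\mathbb N\times\{\mathsf a,\mathsf b\}\times\mathbb N$. From $P$ we effectively build a machine with counters $\vec n=n_1,n_2,\dots$ and three parts.

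- In state $q_0$, it either increments $n_1$ and stays in $q_0$, or jumps to $q_1$.
- From $q_1$ it runs a deterministic program that never enters $q_0$. With $(n_1,n_2)=(e,i)$, this program clears the other counters and computes $P(e,i)$. On "reject" it halts. On $(v,z,j)$ it performs exactly $v$ marked jumps, called *bonus steps*, and reaches the exit state $q_z$ with $(n_1,n_2)=(e,j)$.
- The only transition from an exit state is a jump to itself.

The left-linear TRS $\mathcal R_P$ has a rule (1) for each transition from $q$ to $q'$, with $\mathsf s(\mathsf s(k))$ in place of $\mathsf s(k)$ for bonus steps. It also has the rules (2)–(6).
$$
\begin{aligned}
q(\mathsf a,\mathsf b,y,k,\vec l\,)&\to q'(y,y,y,\mathsf s(k),\vec r\,)&&(1)\\
q_z(\mathsf a,\mathsf b,y,k,\vec n)&\to\mathsf{or}(z,k,n_1,n_2)\quad\text{for }z\in\{\mathsf a,\mathsf b\}&&(2)\\
\mathsf{or}(x,k,e,\mathsf s(j))&\to\mathsf{or}'(x,x,k,e,j)&&(3)\\
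\mathsf{or}'(\mathsf a,\mathsf b,k,e,j)&\to\mathsf{or}(\mathsf b,k,e,j)&&(4)\\
\mathsf{or}(x,k,e,\mathsf 0)&\to\mathsf{pay}(\mathsf s(k))&&(5)\\
\mathsf{pay}(\mathsf s(k))&\to\mathsf c(\mathsf{pay}(k),\mathsf{pay}(k),\mathsf{pay}(k),\mathsf{pay}(k))&&(6)
\end{aligned}
$$

For an affine algebra, rules (3) and (4) express a disjunction. The cost of $(\mathsf b,j)$ must be charged to $(\mathsf a,j+1)$ or to $(\mathsf b,j+1)$. We describe one way of charging by a threshold $J\in\mathbb N$:
$$\chi_J(z,j)=\begin{cases}1&\text{if } j=0,\ \text{ or } z=\mathsf b\text{ and }j\le J,\ \text{ or } z=\mathsf a\text{ and }j=J+1,\\0&\text{otherwise.}\end{cases}$$
Note that $\max\{\chi_J(\mathsf a,j+1),\chi_J(\mathsf b,j+1)\}\ge\chi_J(\mathsf b,j)$.

**Lemma 10.** *The TRS $\mathcal R_P$ terminates. It has an affine algebra if there are $J,B:\mathbb N\to\mathbb N$ such that $P(e,i)=(v,z,j)$ and $\chi_{J(e)}(z,j)=1$ together imply $v\le B(i)$.*

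*Proof.* We start with the second claim. Assign a finite weight $A(\kappa)$ to every configuration $\kappa$, reachable or not:

- $A(q_0,\vec n)=4^{B(n_2)}$ and $A(q_z,\vec n)=\chi_{J(n_1)}(z,n_2)$;
- in the deterministic part, $A(\kappa)=4^vA(\kappa')$ if the run reaches an exit configuration $\kappa'$ after $v$ bonus steps, and $A(\kappa)=0$ if it reaches none.

By the hypothesis, $A(\kappa)\ge A(\kappa')$ along every transition, and $A(\kappa)\ge4A(\kappa')$ along bonus steps.

We evaluate terms to pairs in $\mathbb N\times\mathbb R_{\ge0}$, consisting of *data* and *cost*. Variables, $\mathsf 0$ and $\mathsf a$ evaluate to $(0,0)$, and $\mathsf b$ to $(1,0)$. Accordingly, we identify $\mathsf a,\mathsf b$ with the data $0,1$. The symbol $\mathsf s$ increments the data and keeps the cost. Put
$$\omega(K,A)=4(1+4^KA).$$
All other symbols return data $0$. On arguments $(u_i,\gamma_i)$ their costs are as follows, where $\iota$ is $1$ if $(u_1,u_2)=(\mathsf a,\mathsf b)$ and $0$ otherwise:
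$$
\begin{aligned}
\mathsf c:&\quad\gamma_1+\gamma_2+\gamma_3+\gamma_4,\\
\mathsf{pay}:&\quad4^{u_1}(1+\gamma_1)-1,\\
q:&\quad\gamma_1+\gamma_2+S\cdot\big(1+\iota\,\omega(u_4,A(q,u_5,u_6,\dots))\big),&&S=1+\textstyle\sum_{i\ge3}\gamma_i,\\
\mathsf{or}:&\quad2\gamma_1+S\cdot\omega\big(u_2,\chi_{J(u_3)}(u_1,u_4)\big),&&S=1+\textstyle\sum_{i\ge2}\gamma_i,\\
\mathsf{or}':&\quad\gamma_1+\gamma_2+S\cdot\big(1+\iota\,\omega(u_3,\chi_{J(u_4)}(\mathsf b,u_5))\big),&&S=1+\textstyle\sum_{i\ge3}\gamma_i.
\end{aligned}
$$

We check (A) for the cost function $g$. Data never depend on costs, every cost is affine with slope at least $1$ in each $\gamma_i$, and both sides of every rule have data $0$. Hence the empty context suffices.

We may fix the values of all variables other than $x$ and $y$. They occur at most once on each side, except in (6), where the cost is additive. For $x$ or $y$, let $\alpha,\beta$ be the probabilities of the data $\mathsf a,\mathsf b$, and let $\gamma$ be the mean cost. Then $\alpha\beta\le\frac14$. Let $K$ be the data of $k$, and let $S\ge1$ now denote the mean of that factor on the left-hand side.

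- *Rule (1).* The data describe a transition $\kappa\to\kappa'$ with new clock $K'$. The two sides have means $S(1+\omega(K,A(\kappa)))$ and $2\gamma+S(1+\alpha\beta\,\omega(K',A(\kappa')))$. We have $\frac14\omega(K',A(\kappa'))\le\omega(K,A(\kappa))-3$, and $S\ge1+\gamma$. So the difference is at least $3S-2\gamma\ge1$.
- *Rules (2) and (4).* The same value of $\omega$ occurs on both sides, and the factor $S$ does not grow. The difference is at least $S$.
- *Rule (3).* The mean of $\chi(x,j+1)$ is at least $\min(\alpha,\beta)\chi(\mathsf b,j)\ge\alpha\beta\,\chi(\mathsf b,j)$. The difference is at least $S(3-4\alpha\beta)\ge2$.
- *Rule (5).* Let $\gamma_k$ be the cost of $k$. The left side is at least $4^{K+1}(1+\gamma_k)$, and the right side is that number minus $1$.
- *Rule (6).* The difference is $3$.

Theorem 6 now gives an affine algebra.

For termination, replace $A$ and $\chi$ by the constant $1$ and consider only Dirac $\rho$. Then $\alpha\beta=0$, so rules (1) and (3) need no inequalities between weights. The same estimates show that $g$ is a ranking function. ∎

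**Lemma 11.** *Let $g$ be a finite potential for $\mathcal R_P$. Then $g(\mathsf{or}(z,K,e,0))\ge4^K$. Moreover, there are reals $U_0,U_1,\dots$ such that, whenever $P(e,i)=(v,z,j)$,*
$$4^{-K}g(\mathsf{or}(z,K,e,j))\le4^{-v}U_i\quad\text{for all sufficiently large }K.$$

*Proof.* The first claim holds because $\mathsf{pay}(K+1)$ has a reduction of length at least $4^K$.

For $\kappa=(q,\vec n)$, put $\Phi(\kappa,K)=4^{-K}g(q(m,m,m,K,\vec n))$. Tossing the first two coins gives $(\mathsf a,\mathsf b)$ with probability $\frac14$. Hence $\Phi(\kappa,K)\ge\Phi(\kappa',K+1)$ along ordinary transitions, and $\Phi(\kappa,K)\ge4\Phi(\kappa',K+2)$ along bonus steps. At the exit, rule (2) gives $4\Phi(\kappa,K)\ge4^{-K}g(\mathsf{or}(z,K,e,j))$.

Let $\kappa_i=(q_0,0,i,0,\dots,0)$. From $\kappa_i$ the machine can choose $e$, reach the exit with $v$ bonus steps, and wait there until the clock has any sufficiently large value. So $U_i=4\Phi(\kappa_i,0)$ works. ∎

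*Proof of $\Pi^0_3$-hardness.* Consider a statement $\forall i\,\exists B\,\forall e\ Q(i,B,e)$ with $Q$ decidable. Let $v(e,i)$ be the least $B\le e$ such that $Q(i,B,e')$ holds for all $e'\le e$, or $e$ if there is none. The statement is true iff $v(\cdot,i)$ is bounded for every $i$.

Put $P(e,i)=(v(e,i),\mathsf b,0)$. If the statement is true, Lemma 10 and Theorem 6 give a convex algebra. Conversely, given any barycentric algebra, Lemma 11 yields $4^{v(e,i)}\le U_i$ for all $e$ and $i$. ∎

*Proof of $\Sigma^1_1$-hardness.* Let $T$ be a decidable tree. Call a sequence $(v_0,\dots,v_n)$ *blocking* if no $(\tau_0,\dots,\tau_n)\in T$ satisfies $\tau_i\le v_i$ for all $i$. This is decidable. If $e$ codes a blocking sequence, put
$$P(e,i)=(v_i,\mathsf a,i+1)\ \text{ for } i<n,\qquad P(e,n)=(v_n,\mathsf b,n).$$
In all other cases $P$ rejects. We show that $\mathcal R_P$ has an affine algebra iff $T$ has an infinite branch.

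Let $\pi$ be an infinite branch. If $e$ codes a blocking sequence, choose $J(e)\le n$ with $v_{J(e)}<\pi_{J(e)}$. Otherwise put $J(e)=0$. If $P(e,i)=(v,z,j)$ and $\chi_{J(e)}(z,j)=1$, then $i=J(e)$. So Lemma 10 applies with $B(i)=\pi_i$.

Conversely, let $g$ be induced by an affine algebra, and let $e$ code a blocking sequence. Choose $K$ large enough for Lemma 11 to apply to all $i\le n$, and put $\phi(z,j)=4^{-K}g(\mathsf{or}(z,K,e,j))$. Apply (A) to rule (3) with $\rho(x)=\frac12\delta_{\mathsf a}+\frac12\delta_{\mathsf b}$, and then to rule (4). This gives
$$\tfrac12\phi(\mathsf a,j+1)+\tfrac12\phi(\mathsf b,j+1)\ge\tfrac14\phi(\mathsf b,j).$$
Consequently,
$$1\le\phi(\mathsf b,0)\le\sum_{i<n}2^{i+1}\phi(\mathsf a,i+1)+2^n\phi(\mathsf b,n)\le\sum_{i\le n}2^{i+1}4^{-v_i}U_i .$$
Now choose an infinite sequence with $4^{v_i}>4^{i+1}U_i$ for all $i$. For each of its prefixes the last sum is below $1$, so no prefix is blocking. The part of $T$ lying pointwise below this sequence is therefore infinite and finitely branching. By König's lemma it has an infinite branch. ∎

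### 5.3 The Lower Bound for Barycentric Algebras

In the last reduction, a branch of the tree produced an algebra. Here a branch will prevent one, by providing the bias of a coin. Fix a decidable tree $T$ and a computable bijective enumeration $\tau^0,\tau^1,\dots$ of all finite sequences.

For each sequence $\tau$, compute rationals $\mu_\tau$ and $\varepsilon_\tau>0$, defining intervals
$$I_\tau=[\mu_\tau-\varepsilon_\tau,\mu_\tau+\varepsilon_\tau],\qquad I^+_\tau=[\mu_\tau-3\varepsilon_\tau,\mu_\tau+3\varepsilon_\tau]\subseteq[0,1].$$
We choose them so that the intervals $I^+_{\tau i}$, for $i\in\mathbb N$, are pairwise disjoint subsets of $I_\tau$. Put $\eta_e=2^{-e-1}/(e+1)$. By Chebyshev's inequality we can compute $N_e$ such that, for any bias, the frequency in $N_e$ independent trials deviates from the bias by more than $\varepsilon_{\tau^e}$ with probability at most $\eta_e$.

The machine now has two further kinds of states, each with two successors. A *fork* pursues both, and a *sampling state* branches on an input letter $\mathsf a$ or $\mathsf b$.

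- State $q_0$ forks into $q_1$ and $q_2$. State $q_1$ increments $n_1$ and returns to $q_0$.
- State $q_2$ starts the *test*, a program without forks that never enters $q_0$ or $q_1$. With $n_1=e$, it clears the other counters, and halts without accepting if $\tau^e\notin T$. Otherwise it reads $e+1$ blocks of $N_e$ samples. It accepts iff in every block the frequency of $\mathsf a$ is within $2\varepsilon_{\tau^e}$ of $\mu_{\tau^e}$.

The TRS $\mathcal S_T$ consists of rule (6), a rule (7) for each transition, and rule (8) for the accepting state:
$$
\begin{aligned}
q(\vec w,y,x,k,\vec l\,)&\to q'(y,y,x,y,x,\mathsf s(k),\vec r\,)&&(7)\\
q_{\rm acc}(\mathsf a,\mathsf b,z,y,x,k,\vec n)&\to\mathsf{pay}(\mathsf s(k))&&(8)
\end{aligned}
$$
Here $z$ is a variable. The three *guards* $\vec w$ are $(\mathsf a,\mathsf b,z)$ for ordinary transitions and for the first branch of the fork, and $(\mathsf b,\mathsf a,z)$ for the second branch. For the two outcomes of sampling they are $(\mathsf a,\mathsf b,\mathsf a)$ and $(\mathsf a,\mathsf b,\mathsf b)$.

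This TRS is orthogonal. An innermost application of (7) gives a normal form, and $\mathsf{pay}(t)$ terminates for normal $t$, by induction on $t$. So $\mathcal S_T$ is innermost terminating, and hence terminating.

**Lemma 12.** *If $T$ has an infinite branch, then $\mathcal S_T$ has no barycentric algebra.*

*Proof.* Choose $p$ lying in $I_\tau$ for all prefixes $\tau$ of the branch. Put $u=\langle p\delta_{\mathsf a}+(1-p)\delta_{\mathsf b}\rangle$ and
$$\Phi((q,\vec n),K)=4^{-K}h(q(m,m,u,m,u,K,\vec n)).$$
Toss the three guards and apply the matching rule. This shows that $\Phi(\kappa,K)$ is at least:

- the value of its successor at clock $K+1$, for an ordinary transition;
- the sum of the two successor values, at a fork;
- their average with weights $p$ and $1-p$, at a sampling state;
- $\frac14$, at the accepting state.

Hence $\Phi((q_0,\vec0),0)\ge\frac14\sum_e\Pr[\text{test }e\text{ accepts}]$, for independent samples of bias $p$. When $\tau^e$ is a prefix of the branch, this probability is at least $1-(e+1)\eta_e\ge\frac12$. The sum diverges, and Theorem 3 applies. ∎

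For the converse we have to deal with nested coins, whose bias can change during a test. Let $D$ be the least set containing $\mathbb N$ and containing $\langle d\rangle$ for every non-Dirac $d\in\mathcal D(D)$. We put $\langle\delta_u\rangle=u$.

For $u\in D$, let $\mathrm{ht}(u)$ be its nesting height, $\bar u\in\mathcal D(\mathbb N)$ its flattening, and $L(u)$ the support of $\bar u$. As before, we identify $\mathsf a,\mathsf b$ with $0,1$.

**Lemma 13.** *If $T$ has no infinite branch, then there are finite weights $A(\kappa,u)\ge0$, for all configurations $\kappa$ and all $u\in D$, such that:*

- *(a) $A(\kappa,\langle d\rangle)\ge A(\kappa,u)$ for every $u$ in the support of $d$;*
- *(b) $A(\kappa,u)$ is at least $A(\kappa',u)$ for an ordinary transition to $\kappa'$, at least the sum over both successors at a fork, at least $\bar u(\mathsf a)A(\kappa_{\mathsf a},u)+\bar u(\mathsf b)A(\kappa_{\mathsf b},u)$ at a sampling state with successors $\kappa_{\mathsf a},\kappa_{\mathsf b}$, and at least $1$ at the accepting state.*

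*Proof.* For a configuration of the test, consider the following game. Samples are drawn from $\bar u$, and a sample other than $\mathsf a$ or $\mathsf b$ aborts the run. At any time, depending on the history, a player may replace the current $u=\langle d\rangle$ by an element of the support of $d$. Let $A(\kappa,u)\le1$ be the supremum of the acceptance probabilities she can achieve. For the remaining two states, put
$$A((q_0,e,\vec n),u)=\sum_{e'\ge e}A((q_2,e',\vec n),u),\qquad A((q_1,e,\vec n),u)=A((q_0,e+1,\vec n),u).$$
Properties (a) and (b) hold by construction. It remains to show that the series converges.

Starting from $u$, the player can reach only finitely many $u'$, and so only finitely many biases $\bar u'(\mathsf a)$. For each real $p$, the sequences $\tau$ with $p\in I^+_\tau$ form a chain under the prefix order. Only finitely many of them lie in $T$. So for all but finitely many $e$, either $\tau^e\notin T$ and the summand is $0$, or else $e\ge\mathrm{ht}(u)$ and no reachable bias lies in $I^+_{\tau^e}$.

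In the latter case the player makes at most $e$ replacements. In an accepting run, one of the $e+1$ blocks therefore passes without any replacement. Fix a block and condition on the history up to its first sample, and let $p$ be the current bias. A given word with $i$ letters $\mathsf a$ is read without replacement with probability at most $p^i(1-p)^{N_e-i}$. If the word passes, its frequency differs from $p$ by more than $\varepsilon_{\tau^e}$. So the block passes without replacement with probability at most $\eta_e$. By the union bound, the summand is at most $2^{-e-1}$. ∎

**Lemma 14.** *If $T$ has no infinite branch, then $\mathcal S_T$ has a tight barycentric algebra.*

*Proof.* Let $X=D\times\mathbb R_{\ge0}$, whose components we again call data and cost. Let $G$ be the cost, and put $E(d)=(\langle d_1\rangle,\mathbb E\,G(d))$, where $d_1$ is the data marginal of $d$. Put $(u,\gamma)\succ(u',\gamma')$ if $u=u'$ and $\gamma\ge\gamma'+1$, and let $\succsim$ be the reflexive closure. Write $|(u,\gamma)|=\gamma+\mathrm{ht}(u)$.

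The constants and $\mathsf c$ are interpreted as in Lemma 10. The symbol $\mathsf s$ increments every leaf of the data and keeps the cost. The remaining symbols return data $0$. On arguments $\xi_i$ with data $u_i$, their costs are
$$
\begin{aligned}
\mathsf{pay}:&\quad W\cdot(1+|\xi_1|)-1,&&W=\textstyle\sum_{K\in L(u_1)}4^K,\\
q:&\quad|\xi_1|+|\xi_2|+|\xi_3|+S\cdot(1+W),&&S=1+\textstyle\sum_{i\ge4}|\xi_i|.
\end{aligned}
$$
For $q$, the number $W$ has one summand for each tuple $(K,\vec n)\in L(u_6)\times L(u_7)\times\cdots$. To obtain it, draw three guards independently from $\bar u_1,\bar u_2,\bar u_3$, and take the expectation of the following quantity:

- $\omega(K,A(\kappa',u_5))$, if a rule (7) matches $q$, these guards and $\vec n$, and leads to the configuration $\kappa'$;
- $\omega(K,1)$, if rule (8) matches;
- $0$, otherwise.

Data do not depend on costs, and costs are affine with slope at least $1$ in the cost of each argument. This gives (B1). Condition (B3) and the condition on $G$ in (B2) are immediate.

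For the rest of (B2), the interpretations of $\mathsf s$ and $\mathsf c$ commute with $E$. So do those of $\mathsf{pay}$ and $q$ when $d_1$ is Dirac. If $d_1$ is not Dirac, then $|E(d)|\ge1+\sum_\xi d(\xi)|\xi|$, and there are two cases.

- In a guard position, $S$ is unaffected, and the value of $W$ at $E(d)$ is the mean of its values over $d$.
- In any other position, including the argument of $\mathsf{pay}$, the value of $W$ at $E(d)$ is at least its value at each point of the support. This is because $L$ only grows, and because of Lemma 13(a).

In both cases the cost at $E(d)$ exceeds the mean cost by at least $1$. Both sides have data $0$, so (B2) holds with $\succ$.

Finally we check (B4). Since $E(\delta_\xi)=\xi$, we need each rule to lower the cost by at least $1$. Rule (6) lowers it by $3$. On the left of (8) we have $W\ge\sum_{K\in L(u_6)}4^{K+1}$ and $S\ge1+|\xi_6|$, which suffices.

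For rule (7), the factor $S$ is the same on both sides, and the tuples $(K,\vec n)$ on the left correspond bijectively to the tuples $(K+1,\vec n')$ on the right. Let $u$ be the data of $x$, and let $\kappa'=(q',\vec n')$. The left summand is $\omega(K,A(\kappa',u))$. On the right, the first two guards equal $(\mathsf a,\mathsf b)$ with probability at most $\frac14$, and likewise for $(\mathsf b,\mathsf a)$. The third guard is independent of them and has law $\bar u$. By Lemma 13(b), whatever kind of state $q'$ is, the right summand is at most
$$2+4^{K+1}A(\kappa',u)=\omega(K,A(\kappa',u))-2.$$
There is at least one summand, so $S(1+W)$ drops by at least $2S$. The guards on the right contribute $2|y|+|x|\le2(S-1)$. Hence the cost drops by at least $2$. ∎

Lemmas 12 and 14 give $\Pi^1_1$-hardness, for tight algebras as well as arbitrary ones. This completes the proof of Theorem 8.

### 5.4 Consequences

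For finite PTRSs with rational probabilities, SAST is in $\Pi^0_3$. It says that every term has a bound which holds for the expected length of all finite reduction trees from that term.

**Corollary 15.** *The implications "affine ⇒ convex ⇒ barycentric ⇒ SAST" are strict, already for finite terminating TRSs. Among finite PTRSs with rational probabilities, no computable transformation reduces the existence of an affine, a barycentric, or a tight barycentric algebra to SAST.*

*Proof.* The last implication is strict by Example 4. If any of the other claims failed, Theorem 8 would make a $\Sigma^1_1$-complete or $\Pi^1_1$-complete set arithmetical. ∎

**Corollary 16.** *There is a finite terminating TRS for which (A) has a solution, but no hyperarithmetical solution.*

*Proof.* Apply the $\Sigma^1_1$ reduction to a decidable tree that has infinite branches but no hyperarithmetical one. Any solution $g$ of (A) extends to the potential induced by the algebra of Theorem 6. As $(*)$ is then an equality, each $U_i$ is a fixed finite combination of values of $g$ on ordinary terms. So a bounding sequence $(v_i)$, and the leftmost infinite branch below it, are arithmetical in $g$. ∎

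The same TRS has a computable ranking function, namely its derivation height.

## 6 Conclusion

A barycentric algebra proves that expected cost stays finite even when coins of arbitrary real bias are copied and compared before being tossed. For linear systems this is just SAST, and affine interpretations suffice. Beyond them, the laws imposed on the algebra matter a great deal. The convex laws, together with monotone barycentres, force bounds that are uniform in the biases and make the property arithmetical. Affinity introduces disjunctive constraints and makes it non-arithmetical again.

For tight algebras we have shown $\Pi^1_1$-hardness, but neither an exact characterisation nor a matching upper bound. It also remains open which natural classes of non-linear systems admit a completeness theorem.
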